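# On the Number of Random Bits an MPNN Needs to Reconstruct a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Random node features make Message Passing Neural Networks (MPNN) universal. Known proofs use enough randomness to give the nodes distinct features, and with a constant number of bits per node some pairs of graphs take exponentially many runs to tell apart (Nerem et al., 2026). In this paper, we determine how much of a graph is lost when each node receives only $b$ random bits. We first show that, for every $b$ above an absolute constant, one run of an MPNN reconstructs every $n$-node graph up to $O(n/8^b)$ edge edits in expectation, with no assumption on degrees or density. Next, we prove a matching lower bound. Thus $\frac13\log_2(1/\epsilon)\pm O(1)$ bits per node are necessary and sufficient for error $\epsilon n$, independently of $n$. Lastly, we show that exact identification needs $(\frac13-o(1))\log_2 n$ bits even when $\exp(n^{o(1)})$ runs are allowed, which is also tight.

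## 1 Introduction

An MPNN sees a graph only through color refinement (Xu et al., 2019; Morris et al., 2019), and the resulting loss can be large. For example, it confuses $K_{n/2,n/2}$ with two cliques joined by a perfect matching, although these graphs are $\Omega(n^2)$ edits apart. A standard remedy is to give each node an independent random feature. With $2\log_2 n+O(1)$ bits per node the features are likely to be distinct, and MPNN becomes universal (Abboud et al., 2021).

Much less is known when features collide. Nerem et al. (2026) point out that universality theorems leave open how expressive power depends on the number of random bits. They also give pairs of graphs for which $q$ colors and $s$ runs suffice only if $q^{10}\log(3s)=\Omega(n)$. So a single run with constantly many bits must lose something. We ask: *how much of the graph is lost, and how fast does the loss shrink with each extra bit?*

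We answer both questions up to a constant factor, once the number of bits exceeds an absolute constant. Table 1 summarizes the results.

**Table 1.** Results for $n$-node graphs with $b$ fair bits per node and $q=2^b$.

| | Runs | Goal | Result |
|---|---|---|---|
| Distinct features | 1 | Exact | $q=O(n^2)$ suffices |
| Nerem et al. (2026) | $s$ | Exact | Needs $q^{10}\log(3s)=\Omega(n)$ |
| Theorem 4.1 | 1 | Approximate | $O(n/q^3)$ edits for all $b\ge b_0$ |
| Theorem 5.1 | 1 | Approximate | $\Omega(n/q^3)$ edits |
| Theorem 6.1 | $s$ | Exact | Needs $q^3\log^{18}(3s)=\Omega(n)$ |

In particular,

- With $O(1)$ bits per node and one run, the worst-case error drops from $\Theta(n^2)$ to $\epsilon n$ edits. Every invariant that is Lipschitz in edit distance is approximated at the same rate.
- The rate $n/q^3$ is optimal for networks of any depth and width.
- For exact identification with up to $\exp(n^{o(1)})$ runs, we raise the lower bound on $q$ from $n^{1/10-o(1)}$ to the optimal $n^{1/3-o(1)}$.

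## 2 Related Work

**Random features in MPNN.** Identifiers and random features were studied by Murphy et al. (2019), Dasoulas et al. (2020), Sato et al. (2021) and Abboud et al. (2021). Gonon et al. (2026) give approximation rates in terms of network size, assuming that the features identify the nodes. The closest work is Nerem et al. (2026). Besides the lower bound above, they obtain palettes independent of $n$ for models whose Lipschitz constant in the random features is independent of $n$. We let the network depend on $n$, and recover the graph itself.

**Color refinement.** Complementing dense pairs of color classes and passing to components is a classical technique (Corneil & Goldberg, 1984; Kiefer et al., 2015; Arvind et al., 2017). Our greedy refinement adapts Zemlyachenko's valence reduction (see Babai, 1981), which individualizes vertices. That operation is unavailable with few random colors. Anastos et al. (2025) analyze refinement after a random perturbation of the edges, whereas our edges are worst case.

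**Reusing randomness.** Russo & Zou (2016) bound the bias of an adaptively chosen test by mutual information. We combine their idea with the inequality of Finner (1992) to reuse the same bits at unboundedly many scales.

## 3 Preliminaries

Graphs are simple and undirected, and logarithms have base 2. We write $N(u)$ for the neighborhood of $u$ and $A$ for the adjacency matrix. For graphs of equal order, $\mathrm{edit}(G,H)$ is the least number of edge insertions and deletions that make $G$ isomorphic to $H$. The features $c:V\to\{0,1\}^b$ are uniformly random, and $q=2^b$.

### 3.1 Color Refinement

**Definition 3.1 (stable partition).** A vertex partition is *stable* if, for all classes $C,D$, every vertex of $C$ has the same number $d(C,D)$ of neighbors in $D$. These are its *degree numbers*. The *stable refinement* of a partition is the coarsest stable partition refining it.

In a stable partition, if $z$ is constant on classes, then so is $Az$. The distance to any union of classes is also constant on classes. Stability survives deleting classes, passing to a component, and complementing all pairs between two classes or within one class.

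Color refinement sets $\varphi_0=c$ and
$$\varphi_{t+1}(u)=\big(\varphi_t(u),\{\!\{\varphi_t(v):v\in N(u)\}\!\}\big).$$
The *color* of $u$ is $\varphi(u)=(\varphi_t(u))_{t\ge0}$, and $\mathrm{hist}(G,c)$ is the multiset of colors. The color classes form the stable refinement of $c$. A vertex's color determines its feature and its number of neighbors of each color. Conversely, two featured graphs have the same histogram if they have stable partitions with matching features, class sizes and degree numbers.

### 3.2 MPNN

**Definition 3.2 (MPNN).** An MPNN starts from $h_u^{(0)}=c(u)$, applies layers
$$h_u^{(t+1)}=\gamma^{(t)}\Big(h_u^{(t)},\sum_{v\in N(u)}h_v^{(t)},\sum_{v\in V}h_v^{(t)}\Big),$$
and outputs $\rho(\sum_u h_u^{(\mathrm{last})})$. Here $\gamma^{(t)}$ and $\rho$ are ReLU networks.

For fixed $n$ and $b$, the functions computed by MPNNs are exactly the functions of $\mathrm{hist}(G,c)$ (cf. Xu et al., 2019; Morris et al., 2019). Indeed, by induction a node's state depends only on its color and the histogram. In the other direction, there are finitely many inputs, so the layers can compute one-hot encodings of the colors and $\rho$ can interpolate any function of their sum.

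**Definition 3.3 (reconstruction error).** With $\mathcal N$ ranging over MPNNs whose output is an $n\times n$ adjacency matrix, let
$$\mathrm{Err}(n,b)=\min_{\mathcal N}\ \max_{|V(G)|=n}\ \mathbb E_c\,\mathrm{edit}\big(G,\mathcal N(G,c)\big).$$

## 4 One Run, $O(n/q^3)$ Edits

**Theorem 4.1.** There are absolute constants $b_0,\kappa$ such that $\mathrm{Err}(n,b)\le\kappa n/8^b$ for all $n$ and all $b\ge b_0$.

The proof is in Appendix A. It repeatedly simplifies the graph so that degrees and class sizes drop from $T$ to $\sqrt T$. Using fresh bits in each round would cost $\log\log n$ bits per node. We arrange that each round reveals very little about the bits it uses, so the same bits can serve again twelve rounds later.

**Corollary 4.2.** Let $b\ge b_0$, and let $f$ be an invariant of $n$-node graphs.

1. If $|f(G)-f(H)|\le\mathrm{edit}(G,H)$ for all $G,H$, then some MPNN estimates $f$ with expected error at most $\kappa n/8^b$ on every graph.
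2. For arbitrary $f$, some MPNN outputs $f(G)$ with probability at least $1-\kappa n/8^b$ on every graph.

*Proof.* Apply $f$ to the reconstructed graph. For part 2, use Markov's inequality. ∎

Part 1 covers maximum cut and the independence, matching and domination numbers. Its error is $\epsilon n$ even on graphs with $\Theta(n^2)$ edges.

## 5 One Run, $\Omega(n/q^3)$ Edits

Our lower bounds start from a standard example. A *block* is a graph on $\{0,\dots,5\}$, either the hexagon $012345$ or the two triangles $012$ and $345$. Its features are *periodic* if $c(i)=c(i+3)$ for $i=0,1,2$, which has probability $q^{-3}$. In that case the pairs $\{i,i+3\}$ form a stable partition of both blocks, with the same degree numbers.

**Theorem 5.1.** For all $n\ge11$ and $b\ge0$, we have $\mathrm{Err}(n,b)\ge\lfloor(n-4)/7\rfloor/(8q^3)$.

*Proof.* Let $k=\lfloor(n-4)/7\rfloor$. For $x\in\{0,1\}^k$, build $G_x$ from a clique on $n-6k\ge k+4$ vertices and $k$ blocks. Block $i$ is a hexagon if and only if $x_i=1$, and its vertices are joined to the first $i$ clique vertices.

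Block $i$ is exactly the set of vertices of degree $i+2$. Consider $t$ edits turning $G_x$ into a copy of $G_y$. They touch at most $2t$ blocks. An untouched block must map isomorphically onto the block with the same index. Hence $\|x-y\|_1\le2\,\mathrm{edit}(G_x,G_y)$.

Take $x$ uniformly at random. Given the output $\hat G$ of an MPNN, let $\hat x$ minimize $\mathrm{edit}(G_{\hat x},\hat G)$. The triangle inequality gives $\|x-\hat x\|_1\le4\,\mathrm{edit}(G_x,\hat G)$. If block $i$ is periodic, changing $x_i$ leaves the histogram unchanged. So $\Pr[\hat x_i\ne x_i]\ge1/(2q^3)$, and summing over $i$ proves the claim. ∎

## 6 Many Runs, Exact Identification

By Corollary 4.2, $\frac13\log n+O(1)$ bits identify a graph with probability $2/3$ in one run. We now show that combining the graph-level outputs of independent runs saves little.

**Theorem 6.1.** There is a constant $\kappa'$ such that, whenever $b,s\ge1$ and $n\ge\kappa'q^3\log^{18}(3s)$, some two non-isomorphic $n$-node graphs cannot be distinguished with success probability $2/3$ from $s$ independent histograms.

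*Proof.* Let $k$ be large, and put $L=k^3$, $p=q^{-3}$ and $t=128q^3L^4$.

*Smoothing.* Let $\mu_0,\mu_1$ be the laws of the histograms of two triangles and of a hexagon. Histograms add under disjoint union, and we write convolution as a product. Periodic features give $\mu_i=p\nu+(1-p)\mu_i'$ with a common $\nu$. Hence $\mu_0^{t_0}\mu_1^{t_1}$ can be sampled from independent $\mathrm{Bin}(t_0,1-p)$ and $\mathrm{Bin}(t_1,1-p)$ variables, by a rule depending only on $t_0+t_1$.

By unimodality, the total variation distance between $\mathrm{Bin}(t,1-p)$ and $\mathrm{Bin}(t+1,1-p)$ is at most the largest point mass of the former. This mass is at most $(tp(1-p))^{-1/2}$. Therefore
$$\|(\mu_1-\mu_0)(\mu_0\mu_1)^t\|_1\le4(tp(1-p))^{-1/2}\le\eta:=\frac1{2L^2}.$$

*The graphs.* For $0\le x\le L$, let $W(x)$ consist of $Lt+x$ hexagons, $Lt+L-x$ pairs of triangles, and an apex adjacent to all their vertices. These connected graphs have different numbers of 4-cliques. The histogram of $W(x)$ is a function of the apex feature and the total histogram of its blocks.

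Fix $h\le L$ and an event about histograms. Let $F(x_1,\dots,x_h)$ be its probability for the disjoint union of the $W(x_i)$. For $\alpha\in\{0,\dots,L\}^h$, the forward difference $\Delta^\alpha F(0)$ integrates a $[0,1]$-valued function against
$$\bigotimes_i(\mu_1-\mu_0)^{\alpha_i}\mu_1^{Lt}\mu_0^{Lt+L-\alpha_i}.$$
So $|\Delta^\alpha F(0)|\le\eta^{|\alpha|}$. In Newton's formula
$$F(x)=\sum_\alpha\Delta^\alpha F(0)\prod_i\binom{x_i}{\alpha_i},$$
the terms with $|\alpha|\ge k$ contribute at most $\sum_{j\ge k}(L^2\eta)^j=2^{1-k}$ in absolute value. The other terms form a symmetric polynomial of degree below $k$, which depends only on the power sums of degree below $k$.

*Matching power sums.* We use the usual pigeonhole argument for the Prouhet–Tarry–Escott problem. For large $k$ we have $2^L>(L^k+1)^k$. So two distinct subsets of $\{1,\dots,L\}$ have equal power sums of degrees $0,\dots,k-1$.

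They give non-isomorphic graphs of equal order $O(q^3k^{18})$ whose histogram laws are within total variation $2^{2-k}$. Pad both with isolated vertices. Choosing $k=O(\log(3s))$ with $s2^{2-k}<1/3$ completes the proof. ∎

For constant $q$, the bound of Nerem et al. (2026) on $s$ is stronger than ours.

## 7 Concluding Remarks

For $b\ge b_0$, an MPNN with $b$ random bits per node loses $\Theta(n/8^b)$ edits of its input in the worst case. Dense or highly symmetric graphs are no harder, up to a constant factor, than a collection of hexagons and triangles.

The result concerns expressive power only. The network depends on $n$ and may be very large, and we make no claim about training. The constants are also very large: our proof takes $b_0=105001$. We do not know whether one bit per node already gives $O(n)$ edits.

## References

- Abboud, Ceylan, Grohe, Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
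- Anastos, Kwan, Moore. Smoothed analysis for graph isomorphism. STOC, 2025.
- Arvind, Köbler, Rattan, Verbitsky. Graph isomorphism, color refinement, and compactness. Computational Complexity, 2017.
- Babai. Moderately exponential bound for graph isomorphism. FCT, 1981.
- Corneil, Goldberg. A non-factorial algorithm for canonical numbering of a graph. J. Algorithms, 1984.
- Dasoulas, Dos Santos, Scaman, Virmaux. Coloring graph neural networks for node disambiguation. IJCAI, 2020.
- Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.
- Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
- Gonon, Meyer-Brandis, Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- Kiefer, Schweitzer, Selman. Graphs identified by logics with counting. MFCS, 2015.
- Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
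- Murphy, Srinivasan, Rao, Ribeiro. Relational pooling for graph representations. ICML, 2019.
- Nerem, Black, Vasileiou, Morris, Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Russo, Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- Sato, Yamada, Kashima. Random features strengthen graph neural networks. SDM, 2021.
- Xu, Hu, Leskovec, Jegelka. How powerful are graph neural networks? ICLR, 2019.

## Appendix A: MPNN with $b$ Random Bits Reconstructs Every Graph up to $O(n/8^b)$ Edits

**Proof outline.** We take the featured graph apart and record a charge whenever the histogram may leave a step ambiguous. Two graphs with the same histogram are within the sum of their expected charges (A.1). After preparing two local tests (A.2), we specify the procedure (A.3), show that it can reuse its bits (A.4), and bound its expected charge (A.5).

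### A.1 Operations and Their Charges

Fix $(G,c)$ and its coloring $\varphi$. A *part* $(Y,\chi)$ consists of:

- a graph $Y$ on a subset of $V$, not necessarily a subgraph of $G$, on which $\varphi$ is stable;
- a partition $\chi$ of $V(Y)$ into unions of $\varphi$-classes.

Classes, degrees and degree numbers are always taken inside the part.

Two parts are *similar* if they have equally many vertices of each color, the same degree numbers between colors, and partitions that group the colors in the same way. For similar parts, $\mathrm{dist}(Y,Y')$ is the least number of disagreeing vertex pairs under a color-preserving bijection.

Two distinct $\varphi$-classes are *linked* if the bipartite graph between them is neither empty nor complete. Linked classes have size at least 2. The *excess* of a family of classes is $\sum_C(|C|-1)$. A vertex is *knotted* if the classes reachable from its own through links, including its own, have excess at least 3.

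A component of $Y$ is *loose* if some smaller connected graph has a stable coloring with the same colors and degree numbers.

We use four operations.

- **Refine.** Replace $\chi$ by a finer partition into unions of $\varphi$-classes. This is free.
- **Flip.** For stable $\chi$, complement every pair of $\chi$-classes, possibly equal, in which more than half of the possible edges are present. This is free. The new degree of $u$ is at most
$$\sum_{D\in\chi}\min\big(|D\cap N(u)|,\ |D\setminus N(u)|\big).\tag{1}$$
- **Peel.** Delete a union of $\varphi$-classes. Charge $\deg(u)$ for each deleted knotted vertex $u$, evaluated before the deletion.
- **Split.** Replace the part by its components. Charge $2|E(K)|$ for each loose component $K$.

A *procedure* starts from $G$ with the trivial partition and peels all vertices after boundedly many operations. Its decisions on a part may depend only on fresh coins and on the similarity types of that part and its predecessors. Let $\mathrm{cost}(G,c)$ be the total charge, averaged over the coins.

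**Lemma A.1.** If $\mathrm{hist}(G,c)=\mathrm{hist}(H,c')$, then
$$\mathrm{edit}(G,H)\le\mathrm{cost}(G,c)+\mathrm{cost}(H,c').$$

*Proof.* The initial parts are similar. Run the procedure on both, using the same coins on paired parts. We show by backward induction that the distance between paired parts is at most the sum of their remaining charges. Refining and flipping preserve similarity and distance.

*Peel.* Extend a bijection between the remaining graphs one deleted class $C$ at a time. If $C$ is knotted, any extension creates at most as many disagreements as there are edges at $C$ in the two graphs. The charges cover these.

Otherwise $|C|\le3$, so the regular graph inside $C$ is empty or complete. Either $C$ has no link, or $|C|=2$ and its only link is a perfect matching to another class of size 2. If that class is already mapped, choose the extension that respects the matching. No disagreement is created.

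*Split.* The colors occurring in a component form a connected component of the graph on colors with positive degree numbers as edges. Call this set the *support*. Since $|C|d(C,D)=|D|d(D,C)$, components with the same support have proportional class sizes. So all non-loose components with a given support, in either graph, are similar.

Pair as many of them as possible. For each support, the unpaired remainders have equally many vertices of each color, and hence equally many edges. On at least one side the remainder consists of loose components only. Their charges pay for any color-preserving bijection between the remainders.

Averaging over the coins finishes the proof. ∎

### A.2 Two Local Tests

A *channel* is a uniformly random map $z:V\to\{0,1\}^r$, with $r=4200$. By Erdős (1945), a linear form with nonzero coefficients in $k$ independent fair bits takes any given value with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le(k+1)^{-1/2}$. Hence, for distinct $x_1,\dots,x_k$, nonzero $\alpha_i$ and any $w$,
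$$\Pr\Big[\sum_i\alpha_iz(x_i)=w\Big]\le(k+1)^{-r/2}.\tag{2}$$

Let $R\ge2$. Each test below concerns two vertices $u,v$ and fails with probability at most $R^{-r/2}$. If it does not fail, $u$ and $v$ lie in different classes of every stable partition on whose classes $z$ is constant.

The **neighborhood test** applies when $|N(u)\triangle N(v)|>R$. It fails if $(Az)(u)=(Az)(v)$. It reads $z$ only on $N(u)\triangle N(v)$, and (2) gives the probability bound.

**Lemma A.2 (ball test).** Let $Y$ be connected, with more than $R$ vertices and degrees at most $R^3$. There are sets $B(u)\ni u$ with the following properties.

1. Each vertex lies in $B(u)$ for at most $R^{10}$ vertices $u$. Each $B(u)$ meets $B(v)$ for at most $R^{15}$ vertices $v$.
2. If $B(u)\cap B(v)=\emptyset$, there is a test for $u,v$ that reads $z$ only on $B(u)\cup B(v)$.

*Proof.* Let $s_i$ count the vertices at distance $i$ from $u$. Let $\ell=\ell(u)$ be least with $\prod_{i=0}^{\ell}(1+s_i)>R$, and let $B(u)$ be the ball of radius $\ell$. Then $\ell\le\log R$ and $|B(u)|\le R(1+R^3)\le R^5$.

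Let $x\in B(u)$, and take a shortest path $u=x_0,\dots,x_k=x$. For $1\le i\le k-2$ we have
$$\deg(x_i)\le(1+s_{i-1})(1+s_i)(1+s_{i+1}),$$
and all these indices are below $\ell$. So $\prod_{i=1}^k\deg(x_i)\le R^3\cdot R^6$. The simple random walk from $x$ is therefore at $u$ at some time $k\le\log R$ with probability at least $R^{-9}$. For fixed $x$, there are at most $(1+\log R)R^9\le R^{10}$ such $u$. Together with $|B(u)|\le R^5$, this proves part 1.

For part 2, assume $\ell(u)\le\ell(v)$. The test fails if $(A^iz)(u)=(A^iz)(v)$ for all $0\le i\le\ell(u)$. Reveal $z$ on $B(v)$, and then on the spheres around $u$ in order. The form $(A^iz)(u)$ has positive coefficients on sphere $i$ and none beyond it. By (2), the failure probability is at most $\prod_{i\le\ell(u)}(1+s_i)^{-r/2}<R^{-r/2}$. ∎

### A.3 The Procedure

**Sparse refinement.** This subroutine takes a part with $\chi$-classes of size at most $T$, a threshold $\Lambda$, and a family of *candidate* sets, each a union of $\varphi$-classes. Let $\chi[S]$ be the stable refinement of $\chi$ cut by $S$, and put
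$$\Phi(\chi)=\sum_{D\in\chi}|D|\log|D|.$$
First replace $\chi$ by its stable refinement. While some candidate satisfies $\Phi(\chi)-\Phi(\chi[S])\ge\Lambda$, select one such $S$ uniformly at random and replace $\chi$ by $\chi[S]$.

This has three properties.

- **(S1)** At most $|V(Y)|\log T/\Lambda$ sets are selected.
- **(S2)** The resulting partition is determined by the input part and the unordered family of selected sets.
- **(S3)** At the end, for each candidate $S$, fewer than $\Lambda$ vertices have their class shrink to half its size or less on passing to $\chi[S]$.

The last holds because $\Phi$ sums the logarithm of the class size over vertices, so each such vertex lowers it by at least 1.

**Bits and scales.** Let $b_0=25r+1$. Divide the features into 24 working channels, a spare channel $z_*$, a spare bit $y$, and a remainder $a$ taking $q'=2^{b-b_0}$ values. The decisions of the procedure never use $z_*$, $y$ or $a$.

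Fix a sufficiently large constant $R_0$, and put $R_j=R_0^{2^j}$ and $T_j=R_j^{70}$. A part is *$T$-bounded* if its degrees and $\chi$-class sizes are at most $T$. Choose $J$ with $T_J\ge n$. We run rounds $j=J,\dots,1$ and then peel everything that remains.

Round $j$ has two phases. Phase $i\in\{1,2\}$ uses the working channel indexed by $(j\bmod12,i)$. Write $R=R_j$, $T=T_j$, and $z$ for this channel. A part is *active* in a phase if it has more than $\sqrt T$ vertices. Other parts are left alone. In an active part, let $\psi$ be the stable refinement of $(\chi,z)$ at the start of the phase. The partition into $\varphi$-classes refines $\psi$.

**Phase 1 (degrees).** For a $\psi$-class $C$, let $S_C$ be the set of vertices adjacent to more than half of $C$. This is a union of $\psi$-classes, and $|N(u)\triangle S_C|$ is the same for all $u\in C$. Call $S_C$ a candidate if this number is at most $2R$.

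1. Apply sparse refinement to $\chi$ with $\Lambda=R^2$.
2. Flip.
3. Peel all vertices of degree above $R^3$.
4. Split.

**Phase 2 (class sizes).**

1. Peel all $\psi$-classes of size above $R^{15}$.
2. Apply sparse refinement to $\chi$ with $\Lambda=R^{16}$, using the remaining $\psi$-classes as candidates.
3. Split.

Colors determine features, and stable refinements are computed from degree numbers. So this is a procedure in the sense of A.1.

The *tests of a phase* are taken over pairs in a common $\chi$-class of an active part, at the start of the phase. They are all applicable neighborhood tests in Phase 1, and all applicable ball tests in Phase 2. The active parts in Phase 2 satisfy the hypotheses of Lemma A.2.

**Lemma A.3.** Round $j$ turns $T_j$-bounded parts into $T_{j-1}$-bounded parts, and all intermediate parts are $T_j$-bounded. Every vertex peeled in a phase belongs to a pair whose test fails in that phase.

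*Proof.* No operation increases a degree or a class size.

*Peeling in Phase 1.* Suppose that $u$ is in no failed test, and let $C$ be its $\psi$-class. Then $|N(u)\triangle N(v)|\le R$ for all $v\in C$. Each vertex of $N(u)\triangle S_C$ belongs to $N(u)\triangle N(v)$ for at least half of the $v\in C$. So $|N(u)\triangle S_C|\le2R$, and $S_C$ is a candidate.

By (S3), after sparse refinement,
$$\sum_{D\in\chi}\min(|D\cap S_C|,|D\setminus S_C|)<R^2.$$
By (1), the degree of $u$ after the flip is below $R^2+2R\le R^3$. So $u$ is not peeled.

*Peeling in Phase 2.* If $u$ is in no failed test, then $B(v)$ meets $B(u)$ for every $v$ in its $\psi$-class. The class has size at most $R^{15}$ and is not peeled.

*Class sizes.* Consider a $\chi$-class $D$ just before the split in Phase 2. We may assume $|D|\ge\Lambda=R^{16}$. For a remaining $\psi$-class $C$, distance to $C$ is constant on the classes of $\chi[C]$. By (S3), there is a value $m(C)\in\{0,1,\dots,\infty\}$ such that fewer than $\Lambda$ vertices of $D$ have a different distance to $C$. Call these vertices *exceptional* for $C$.

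If every $m(C)$ is infinite, each component meets $D$ in fewer than $\Lambda$ vertices.

Otherwise, choose $C$ minimizing $m(C)$. If $m(C)=0$, then $|D|<R^{15}+\Lambda$. If $m(C)\ge1$, each non-exceptional vertex of $D$ is at distance $m(C)-1$ from one of the at most $R^{18}$ neighbors of $C$. By minimality, it is exceptional for that neighbor's $\psi$-class. Hence $|D|<\Lambda+R^{18}\Lambda$.

In all cases, the classes after the split have size at most $R^{35}=T_{j-1}$. Degrees are at most $R^3$. Inactive parts are $T_{j-1}$-bounded because of their size. ∎

### A.4 Reusing the Random Bits

The next lemma is the information bound of Russo & Zou (2016) in the form we need.

**Lemma A.4.** Let $Z$ have independent coordinates, and let $X$ be jointly distributed with $Z$, both finitely valued. For each value $\xi$ of $X$, fix at most $M$ events about $Z$, each of unconditional probability at most $p$. Suppose that each coordinate is read by at most $k$ of them. If $f_\xi(Z)$ counts the events that occur, then
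$$\mathbb E f_X(Z)\le2Mp+k\,I(X;Z).$$

*Proof.* Finner's inequality states that $\mathbb E\prod_i g_i\le\prod_i(\mathbb E g_i^k)^{1/k}$ for nonnegative functions of independent variables, when each variable is read by at most $k$ functions. Thus
$$\mathbb E\,2^{f_\xi(Z)/k}\le(1+p)^{M/k}\le2^{2Mp/k}.$$
Apply the variational inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_P2^g$. Take $g=f_\xi/k$, let $P$ be the law of $Z$, and let $Q$ be its law given $X=\xi$. Then average over $\xi$. ∎

The *state* of the procedure is the collection of current graphs and partitions, without the colors $\varphi$. A phase computes the next state from the current state, its channel and fresh coins. Its *entropy* is the conditional entropy of the next state given the current one.

**Lemma A.5.** Each phase of round $j$ peels at most $nT_j^{-20}$ vertices in expectation and has entropy at most $nR_j^{-1/2}$.

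*Proof.* We use induction over the phases in order of execution. Let $X_0,\dots,X_t$ be the states so far, where $X_0$ is deterministic. Let $Z$ be the current channel and $Z'$ the other working channels. Since $Z$ and $Z'$ are independent,
$$I(X_t;Z)\le I(X_1,\dots,X_t;Z\mid Z')=\sum_{i=1}^t I(X_i;Z\mid X_0,\dots,X_{i-1},Z').$$
A term vanishes unless its phase used $Z$, and then it is at most the entropy of that phase. Such phases lie in rounds $j+12,j+24,\dots$. Therefore
$$I(X_t;Z)\le\sum_{i\ge1}nR_{j+12i}^{-1/2}\le2nR^{-2048}\le2nT^{-29}.$$

*Peeled vertices.* The state $X_t$ determines at most $nT$ tests. Under an independent channel, each fails with probability at most $R^{-2100}=T^{-30}$. Each $z(x)$ is read by at most $T\cdot T$ neighborhood tests, or by at most $R^{10}T\le T^2$ ball tests.

By Lemma A.4, the expected number of failed tests is at most $2nT^{-29}+2nT^{-27}$. By Lemma A.3, the expected number of peeled vertices is at most twice this, which is below $nT^{-20}$.

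*Entropy.* By subadditivity, a random subset of an $M$-element set with expected size at most $m\le M$ has entropy at most $m\log(eM/m)$.

In Phase 1, the selected sets determine the next state, by (S2). Each is specified by a vertex $u$ and the set $N(u)\triangle S$. The latter has at most $2R$ elements, all among the at most $T^2$ neighbors of the initial $\chi$-class of $u$. Given $X_t$, we may thus take $M=n(T^2+1)^{2R}$ and, by (S1), $m=n\log T/R^2$. The entropy is $O(n\log^2R/R)$.

In Phase 2, the peeled set and the selected sets determine the next state. The peeled set has entropy at most $nT^{-20}\log(eT^{20})$. Each selected set consists of at most $R^{15}$ vertices of one initial $\chi$-class. So we may take $M=nT^{R^{15}}$ and $m=n\log T/R^{16}$. The total is again $O(n\log^2R/R)$.

For large $R_0$, both bounds are at most $nR^{-1/2}$. ∎

### A.5 Controlling the Charges

Fix a set $U$ of vertices. If it contains $\varphi$-classes of total excess at least 3, then $a$ takes at most $|U|-3$ values on it. Revealing the values one at a time gives
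$$\Pr\big[\,|a(U)|\le|U|-3\,\big]\le\binom{|U|}{3}\Big(\frac{|U|}{q'}\Big)^3\le\frac{|U|^6}{q'^3}.\tag{3}$$

Below, we condition on the working channels and the coins. This fixes all graphs and partitions in the procedure, while $z_*$, $y$ and $a$ remain independent and uniform.

**Lemma A.6.** A given vertex of a $T$-bounded part is knotted with conditional probability at most $3^6T^{18}/q'^3$.

*Proof.* Let $U$ be the union of the $\chi$-classes that meet the ball of radius 2 around the vertex. Then $|U|\le3T^3$. If the vertex is knotted, some family of at most three classes, connected by links and including its own, has excess at least 3. These classes lie in $U$, so (3) applies. ∎

**Lemma A.7.** A component $K$ with $m$ vertices, formed in a split, is loose with conditional probability $O(m^{-2}q'^{-3})$.

*Proof.* Suppose that $K$ is loose. The class sizes of the smaller graph are those of $K$ multiplied by a fraction below 1. Let $k\ge2$ be its denominator in lowest terms. Then $k$ divides every $\varphi$-class size of $K$, so $k\le m$. Since the degree numbers are realized in the smaller graph,
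$$d(C,D)+\mathbf 1_{C=D}\le(1-1/k)|D|\quad\text{for all }C,D.\tag{4}$$

First, $K$ has excess at least 3. Otherwise its class sizes would be $(2)$, $(3)$ or $(2,2)$. By (4), its degrees would be at most $0$, $1$ or $1$ respectively, contradicting connectivity. So the event in (3) holds with $U=V(K)$.

We next show that looseness also implies an event about $(z_*,y)$ of probability $O(m^{-8})$. Multiplying the two independent bounds then proves the lemma. We may assume that $m$ is large. Put $R=m^{1/70}$.

*Case 1: $k>R$.* Each of the $r$ coordinates of $\sum_{u\in K}z_*(u)$ is divisible by $k$. By unimodality, the probabilities of two residues of $\mathrm{Bin}(m,1/2)$ differ by at most its largest point mass. So each residue has probability at most $1/k+m^{-1/2}\le2/R$. A union bound over $k$ gives $m(2/R)^r$.

*Case 2: $k\le R$, and $K$ has a vertex of degree above $R^3$.* Fix such a vertex $u$ in advance, and let $C$ be its $\varphi$-class. By (4), each neighbor of $u$ lies outside $N(v)$ for at least a $1/k$ fraction of the $v\in C$. So some $v\in C$ has $|N(u)\triangle N(v)|>R$. The neighborhood test for $u,v$ on $z_*$ then fails. A union bound over $v\in K$ gives $mR^{-r/2}$.

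*Case 3: all degrees are at most $R^3$.* Except with probability $m^2R^{-r/2}$, no ball test on $z_*$ fails. Then the stable refinement of $z_*$ on $K$ has classes of size at most $R^{15}$, and hence at least $\sqrt m$ classes.

Each of these is a union of $\varphi$-classes, so its number of vertices with $y=1$ is divisible by $k$. Given $z_*$ and a value of $k$, these events are independent and each has probability at most $1/2$. A union bound over $k$ gives $m2^{-\sqrt m}$.

All these bounds are $O(m^{-8})$. ∎

**Proof of Theorem 4.1.** By Lemmas A.3, A.5 and A.6, the expected charge for peeling, including the final peel, is at most
$$\frac{3^6}{q'^3}\Big(nT_0^{19}+\sum_{j\ge1}2nT_j^{-20}T_j^{19}\Big)=O(n/q'^3).$$

A loose component with $m$ vertices is charged at most $m^2$. By Lemma A.7, each component formed in a split has conditional expected charge $O(q'^{-3})$. It remains to count these components.

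Let $K_1,K_2,\dots$ be the successive components containing a given vertex. Each except the last contains the active part that is split next. If that split is in round $j$, then $|K_i|>\sqrt{T_j}$. There are two splits per round, so
$$\sum_i\frac1{|K_i|}\le1+2\sum_{j\ge1}T_j^{-1/2}\le2.$$
Summing over vertices shows that at most $2n$ components are formed. Therefore
$$\mathbb E_c\,\mathrm{cost}(G,c)=O(n/q'^3)=O(n/8^b).$$

Finally, for each histogram of an $n$-node featured graph, choose a pair $(H,c')$ of least cost with that histogram, and output $H$. By Section 3.2, an MPNN computes this map. By Lemma A.1, its error on $(G,c)$ is at most
$$\mathrm{cost}(G,c)+\mathrm{cost}(H,c')\le2\,\mathrm{cost}(G,c).$$
Taking the expectation over $c$ proves the theorem. ∎
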